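# Indifference and the limits of equilibrium learning in generic competitive games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equilibrium is a good model of behavior only if players can learn it. Simulations indicate that standard learning algorithms fail to do so when a game has many moves and anticorrelated payoffs, but they leave open whether a better algorithm would succeed. Here we treat all learning rules whose feedback is the payoff of each of a player's own moves against her opponent's strategy. We consider two-player games with $N$ moves and Gaussian payoffs of fixed correlation $-1<\Gamma<0$. We prove that, with probability tending to one, any such rule stays a fixed distance from every Nash equilibrium for a number of rounds proportional to $N$. Up to a constant, this is the time needed to read the entire game. Longer experience does not help if payoffs fluctuate and memory is limited. If small random shocks arrive every $T$ rounds and the players retain $M\ge N$ bits between shocks, with $MT$ below a small multiple of $N^2$, they are out of equilibrium for all but an exponentially small fraction of the time. In zero-sum Gaussian games, by contrast, the time to reach an approximate equilibrium does not grow with $N$.

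---

The usual justification for Nash equilibrium is that players arrive at it by learning. Pangallo, Heinrich and Farmer [1] examined this justification as May [2] examined the stability of ecosystems, by drawing the system at random. Their ensemble, also used by Galla and Farmer [3], has two parameters: the number of moves $N$ and the correlation $\Gamma$ between the players' payoffs. They found that best reply cycles take over when games are complicated ($N$ large) and competitive ($\Gamma<0$), and that in simulations these cycles predict the failure of six learning algorithms. They concluded that equilibrium is a doubtful assumption for such games, provided real players resemble those algorithms.

The proviso matters. Players might look further ahead, remember more, or use a rule that nobody has yet proposed. A large competitive game typically has no pure equilibrium [4], but it always has a mixed one. Best reply cycles need not prevent the players from finding it, since zero-sum games have such cycles and are nevertheless learnable. Does the difficulty lie with the algorithms or with the games?

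Here we show that it lies with the games. We keep the ensemble of Ref. [1] and the feedback that its algorithms use, and we allow any rule based on that feedback. For every fixed $-1<\Gamma<0$, approaching an equilibrium takes order $N$ rounds. Players with limited memory pay a similar price after every small shock to their payoffs, however long they have played. Both statements hold for $\Gamma$ arbitrarily close to $-1$, and both fail at $\Gamma=-1$.

The obstruction is indifference. In a mixed equilibrium with $k$ moves per player, each strategy must leave the opponent indifferent between $k$ moves. We prove that $k$ is of order $N$ in competitive games, and that a quickly learned strategy of this size can produce indifference between at most about $\Gamma^2k$ moves.

Rigorous work on dynamics in random games has concentrated on particular rules, mostly best and better reply dynamics, and on pure equilibria [5–9]. Negative results for general classes of rules rest on specially constructed games [10, 11], or on perturbations of them [12]. They do not tell us what is typical, and indeed uncorrelated Gaussian games are computationally easy [13]. Lower bounds for our type of feedback are known for worst-case zero-sum games [14, 15]. In the other direction, some rules approach equilibrium in every two-player game if given enough time [16], so a statement about all rules must involve a time scale.

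The closest work in method is by Dereziński, Epperly and Meyer [17] (see also [18]). They show that solving a random orthogonal linear system takes linearly many matrix-vector products when the transpose is unavailable. Our problem differs in two ways. The opponent's payoffs reveal a noisy copy of the transpose, and the players can choose among exponentially many linear systems, one for each pair of supports. To our knowledge, what follows is the first lower bound for learning an approximate equilibrium of a typical competitive game that covers all rules with this feedback.

## Results

### Learning rules and disequilibrium

If Row plays $i$ and Column plays $j$, they receive $A_{ij}$ and $B_{ij}$. The $N^2$ pairs $(A_{ij},B_{ij})$ are independent and Gaussian, with mean 0, variance 1 and correlation $\Gamma$. A *profile* is a pair $(x,y)$ of mixed strategies. We write $\|\cdot\|$ for the Euclidean or operator norm. "With high probability" means with probability tending to one as $N\to\infty$ with $\Gamma$ fixed.

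In round $t$ a *learning rule* chooses a profile $(x_t,y_t)$ and observes the payoff vectors
$$Ay_t\qquad\text{and}\qquad B^\top x_t .$$
The choice can be any measurable function of the earlier observations and of a random seed independent of the game. The players may therefore pool their information and compute without limit. The algorithms of Ref. [1] are covered, including the forward-looking one (see Materials and Methods).

For a payoff vector $p$, let $\operatorname{gain}(x,p)=(p-(x\cdot p)\mathbf 1)_+$. This lists what a player would gain by switching to each of her moves. The *disequilibrium* of a profile is
$$\Phi(x,y)=\Big(\|\operatorname{gain}(x,Ay)\|^2+\|\operatorname{gain}(y,B^\top x)\|^2\Big)^{1/2}.$$
Its square is McKelvey's Liapunov function [19], and it vanishes exactly at Nash equilibria. For uniformly mixed strategies $\Phi\to1$ in probability, so $\Phi$ measures how much of the initial disequilibrium remains.

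**Table 1. Terminology**

| Term | Meaning |
|---|---|
| Round | One observation of the two payoff vectors |
| Period | The $T$ rounds between two payoff shocks |
| $K$-spread profile | $\lVert x\rVert,\lVert y\rVert\le K/\sqrt N$, so both players use order $N$ moves |
| Overdetermined pair | Rows $S$ and columns $J$ with $\lvert S\rvert\ge\Gamma^2\lvert J\rvert+\delta N$, for a given $\delta>0$ |

### Learning from scratch

**Theorem 1.** *Let $-1<\Gamma<0$. There are constants $c,\varepsilon_0>0$ and sets of games $\mathcal G_N$ with $P(\mathcal G_N)\to1$ such that the following holds for all large $N$, every learning rule and every $0<\varepsilon\le\varepsilon_0$. The probability that the game lies in $\mathcal G_N$ and that, for some $t\le cN$, some profile $(x,y)$ satisfies*
$$\Phi(x,y)\le\varepsilon,\qquad \|x-x_t\|_1+\|y-y_t\|_1\le\varepsilon,$$
*is at most $\varepsilon^{cN}$.*

With high probability, then, play remains at $\ell^1$ distance at least $\varepsilon_0$ from every Nash equilibrium for $cN$ rounds. In each of these rounds some player could gain $\varepsilon_0/\sqrt{2N}$ by deviating. This is a fixed fraction of the standard deviation $1/\sqrt N$ of payoffs against uniform play.

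The horizon is optimal up to the constant. Playing each move once reveals both matrices in $N$ rounds, after which an equilibrium can be computed.

The probability bound also allows for a head start. Suppose that someone who knows the game gives the players $\frac c2N\log_2(1/\varepsilon)$ bits of advice, for instance a rough description of an equilibrium. By a union bound over the possible messages, their chance of success on $\mathcal G_N$ is still at most $\varepsilon^{cN/2}$.

### Learning in the long run

One might hope that the cost of learning is paid only once. To test this we let the environment fluctuate slightly. Time is divided into periods of $T$ rounds. At the start of each period, new independent shocks $a,b\sim\mathcal N(0,r^2I/N)$ replace the old ones and are announced to the players. The payoff vectors become $Ay+a$ and $B^\top x+b$, and $\Phi_{a,b}$ denotes the corresponding disequilibrium. The matrices never change, and the relative shock size $r$ may be arbitrarily small.

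A rule has *$M$ bits of memory* if it enters each period in one of $2^M$ states. The state determines the learning rule used during that period, with a fresh seed. There is no restriction on memory within a period, or on how the next state is chosen from the past.

**Theorem 2.** *Let $-1<\Gamma<0$. There are constants $c,\varepsilon>0$ such that the following holds whenever $0<r\le1$, $M\ge N$ and*
$$MT\le cN^2 .$$
*For every rule with $M$ bits of memory, with high probability the game is such that, from every memory state, the chance that $\Phi_{a,b}(x_t,y_t)\le\varepsilon r^2$ in some round of the period is at most $e^{-N}$. For such a game, the upper limiting frequency of periods in which this happens is almost surely at most $e^{-N}$.*

The convergence of the probability is uniform in the rule and in $M,T,r$. The theorem covers every memory state, including the best summary of the game that unlimited experience could produce.

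For example, a player who stores one attraction per move, to $O(\log N)$ bits, has $M=O(N\log N)$. Arbitrarily small shocks at intervals of order $N/\log N$ keep such players out of equilibrium almost all the time.

### Variation with the correlation

Zero-sum games behave differently. Let $z=(x,y)$, let $F(z)=(Ay+a,B^\top x+b)$, and let $\Pi$ be the Euclidean projection onto the set of profiles. In the extragradient rule [20] the players look one step ahead:
$$\bar z_t=\Pi\big(z_t+hF(z_t)\big),\qquad z_{t+1}=\Pi\big(z_t+hF(\bar z_t)\big).$$

**Theorem 3.** *Let $\Gamma=-1$ and $h=1/(6\sqrt N)$, and start from uniform play. There is an absolute constant $C$ such that, with high probability, for all $a,b$ of norm at most 3,*
$$\sum_{t\ge0}\Phi_{a,b}(\bar z_t)^2\le C .$$

Disequilibrium $\varepsilon$ is thus reached in $O(\varepsilon^{-2})$ rounds, whatever $N$ is, and no memory is needed between shocks.

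Theorem 1 also fails for $\Gamma>0$. There the number of pure equilibria diverges [4], so testing the columns one by one for a best reply fixed point succeeds in $o(N)$ rounds. However, our proof shows that for *every* $-1<\Gamma<1$ and every $K$, Theorem 1 holds for $K$-spread profiles $(x,y)$, with constants depending on $\Gamma$ and $K$. Fast learning can therefore only find equilibria in which some player's strategy is concentrated. This suggests one reason why best reply fixed points predict convergence so well in Ref. [1].

### Analytical approach

Theorems 1 and 2 come from two facts. The first limits how much indifference can be learned.

**Theorem 4.** *Let $-1<\Gamma<1$ and $0<\delta\le1$. There are $c,\eta>0$ such that for every learning rule, with high probability, all $t\le cN$ and all real $u$ satisfy*
$$\#\big\{i:|(Ay_t)_i-u|\le\eta\|y_t\|\big\}\ \le\ \Gamma^2\,\#\big\{j:(y_t)_j>\eta\|y_t\|/\sqrt N\big\}+\delta N .$$

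The following heuristic explains the factor $\Gamma^2$. Write
$$A=\Gamma B+\sigma W,\qquad\sigma^2=1-\Gamma^2,$$
where $W$ is a standard Gaussian matrix independent of $B$. Suppose that the players know $B$ and try to equalize $m$ payoffs by adjusting $n>m$ probabilities. Cancelling an error of variance 1 in each payoff takes a correction of squared length about $m/(\Gamma^2(n-m))$. Through $W$, this correction creates a new error of variance $\sigma^2m/(\Gamma^2(n-m))$. The errors shrink only if $m<\Gamma^2n$.

The proof shows that beating this bound costs an exponentially small factor in probability for each digit of accuracy gained. After a fixed number of digits, this cost outweighs the freedom to choose the supports.

The second fact is that competitive games have no concentrated equilibria, even approximate ones.

**Theorem 5.** *Let $-1\le\Gamma<0$. There is $K$ such that, with high probability, for all $a,b$ of norm at most 3, every profile with $\Phi_{a,b}\le1$ is $K$-spread.*

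Large supports were known for random zero-sum games [21]. For exact equilibria of certain perturbations of such games, Ref. [12] proves $\|x\|,\|y\|\le N^{-0.2}$. We need the optimal order $N^{-1/2}$, for every negative correlation.

Together the two facts give the obstruction. If Row uses $k_1$ moves and Column uses $k_2$, a learned equilibrium must roughly satisfy $k_1\le\Gamma^2k_2$ and $k_2\le\Gamma^2k_1$. Since both numbers are of order $N$, this is impossible when $\Gamma^2<1$. Complete proofs are in the Supplemental information.

## Discussion

The conclusion of Ref. [1] depended on real games resembling random ones and on real players resembling six algorithms. For large competitive games, and on the time scales above, we have replaced the second assumption with one about information. More sophisticated reasoning from the same feedback does not produce fast convergence. The results also show that zero-sum games, the standard model of competition, are a misleading guide to learning in competitive games in general.

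Several limitations should be kept in mind. Our constants are very small and depend on $\Gamma$, so the theorems give no numerical prediction at $N=20$ and do not rule out coarser approximations to equilibrium. We do not prove that a particular algorithm never converges in a game without shocks. The proofs use Gaussian payoffs. Finally, they do not cover players who can also compute $A^\top x$ and $By$, that is, how each of the opponent's moves would affect their own payoff.

It would be interesting to find the smallest disequilibrium that can be learned as a function of $\Gamma$, and to know whether Theorem 2 extends to $M=o(N^2)$ and $T=o(N)$ simultaneously.

## Materials and Methods

### The six algorithms

Replicator dynamics and Experience-Weighted Attraction (EWA) use the payoff vectors at the current profile. Fictitious play uses them at the empirical frequencies, and EWA with noise uses them at a sampled pair of moves. Level-$k$ learning uses $k$ pairs of payoff vectors per step. Any other profile computed from the observations, such as a time average, can be played at the cost of one more round.

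Bush–Mosteller learning also uses the largest and smallest entries of each matrix. Their positions are $O(\log N)$ bits of advice, and four extra rounds reveal their values. Theorem 1 therefore applies to all six algorithms.

### Gaussian tools

Below, $G,g,h$ are independent and have independent standard Gaussian entries.

**(G1)** An $L$-Lipschitz function of $g$ exceeds its mean by $s$ with probability at most $e^{-s^2/(2L^2)}$ [22].

**(G2)** If $G$ has $T$ columns and $D$ is fixed, then $E\|DG\|\le\|D\|_F+\|D\|\sqrt T$ [23, Prop. 10.1]. With (G1), this gives $\|A\|,\|B\|\le3\sqrt N$ with high probability.

**(G3)** (Slepian [22].) Let $X,Y$ be continuous centered Gaussian processes on a compact set, with equal variances, such that all covariances of $X$ are at least those of $Y$. For continuous $\psi$, $\sup(X+\psi)$ is stochastically dominated by $\sup(Y+\psi)$.

**(G4)** (Gordon [24], in the form of [25].) For $y,z$ ranging over compact sets and $\psi$ continuous,
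$$P\Big(\min_y\max_z[z^\top Gy+\psi]<s\Big)\le2P\Big(\min_y\max_z\big[\|y\|\,g\cdot z+\|z\|\,h\cdot y+\psi\big]\le s\Big).$$

**(G5)** Suppose that products $Gv$ have been observed for adaptively chosen queries $v$ spanning a subspace $V$. Given the observations, the restriction of $G$ to $V^\perp$ is standard Gaussian. This follows by induction from rotational invariance, and is the usual starting point for matrix-vector lower bounds [17, 26].

# Supplemental information

Auxiliary symbols are local to each section, and $N$ is always sufficiently large.

## S1. The cost of accuracy

**Lemma S1.** *Let $0\le\rho<1$, $q=(1-\rho)/6$, $\kappa=q^2/(9\log(1/q))$ and $p\ge4/q^2$. Let $D$ (of size $m\times m$) and $H$ (of size $m\times n$) be fixed matrices with*
$$\|D\|_F=1,\qquad\|D\|^2\le1/p,\qquad\|H\|\le\rho .$$
*Let $V$ be the span of at most $\kappa p$ adaptive queries to a standard Gaussian $m\times n$ matrix $W$. For $0<\eta\le q^2$,*
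$$P\big(\|(H+DW)v\|\le\eta\text{ for some unit }v\in V\big)\le\eta^{\kappa p}.$$

*Proof.* Condition on the seed. By orthonormalizing the queries and adding more if necessary, we may assume that they are orthonormal vectors $v_1,\dots,v_T$, with $T=\min(n,\lfloor\kappa p\rfloor)$. By (G5) the answers $g_t=Wv_t$ are independent standard Gaussian vectors, and $v_t$ is a function of $g_1,\dots,g_{t-1}$. Let $Z$ be the matrix with columns $Hv_t+Dg_t$. We must bound its least singular value. Choose the integer $L\ge1$ with $q^{L+2}<\eta\le q^{L+1}$.

*One vector.* Fix a unit vector $w\in\mathbb R^T$ with no zero coordinate. We claim that
$$P(\|Zw\|\le q^L)\le2e^{-q^2pL}.\tag{S1}$$
Put $s_t=w_1^2+\dots+w_t^2$. Represent the answers as $w_tg_t=X(s_t)-X(s_{t-1})$, where $X$ is a standard Brownian motion in $\mathbb R^m$. Then $v_t$ is known at time $s_{t-1}$.

Cut $[0,1]$ at the times $\tau_k=1-q^{2k}$ for $0\le k\le L$, set $\tau_{L+1}=1$, and define
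$$\xi_k=q^{-k}D\big(X(\tau_{k+1})-X(\tau_k)\big),\qquad U_k=q^{-k}\Big(DX(\tau_k)+\sum_{t:\,s_{t-1}\le\tau_k}w_tHv_t\Big).$$
The vector $U_k$ is known at time $\tau_k$. The coefficients $w_t$ omitted from its sum have squared norm at most $q^{2k}$. Since the $v_t$ are orthonormal,
$$\Big\|q^{-k}Zw-U_k-\xi_k-\sum_{l=k+1}^Lq^{l-k}\xi_l\Big\|\le\rho .$$
If $\|Zw\|\le q^L$, it follows that for each $k<L$,
$$\|U_k+\xi_k\|\le\rho+q+\sum_{l>k}q^{l-k}\|\xi_l\| .$$
Let $\Xi^2=\sum_{l=1}^L\|\xi_l\|^2$. By Minkowski's inequality,
$$\Big(\sum_{k<L}\|U_k+\xi_k\|^2\Big)^{1/2}\le(\rho+q)\sqrt L+\frac q{1-q}\,\Xi .$$
By (G1), $\Xi\le2\sqrt L$ except with probability $e^{-pL/2}$. In that case the right side is at most $(\rho+4q)\sqrt L$, so
$$\sum_{k<L}\|U_k+\xi_k\|^2\le(1-2q)^2L.\tag{S2}$$

For $k<L$, the vector $\xi_k$ is independent of the past at time $\tau_k$. Its covariance has eigenvalues $d_i\le1/p$ with sum $1-q^2$. For $\lambda>0$, Gaussian integration gives, whatever the value of $U_k$,
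$$E\big[e^{-\lambda\|U_k+\xi_k\|^2}\mid\text{past}\big]\le\prod_i(1+2\lambda d_i)^{-1/2}\le e^{-\lambda(1-q^2)+\lambda^2/p}.$$
Iterate over $k$ and take $\lambda=qp$. As $(1-q^2)-(1-2q)^2\ge2q$, Markov's inequality bounds the probability of (S2) by $e^{-q^2pL}$. This proves (S1).

*All vectors.* By (G1) and (G2), $\|Z\|\le3+\sqrt L\le q^{-L}$ except with probability $e^{-pL/2}$. The unit sphere of $\mathbb R^T$ has a net of mesh $q^{2L}/2$ whose points have no zero coordinate, of size at most $(1+4q^{-2L})^T\le q^{-3LT}$.

If $\|Z\|\le q^{-L}$ and $\|Zw\|\le\eta$ for some unit $w$, then some point $w'$ of the net has $\|Zw'\|\le q^L$. The probability in the lemma is therefore at most
$$3q^{-3LT}e^{-q^2pL}\le3e^{-2q^2pL/3}\le e^{-q^2pL/3}=q^{3L\kappa p}\le\eta^{\kappa p}.\qquad\square$$

## S2. The limit on indifference

Fix $-1<\Gamma<1$ and $0<\delta\le1$. Recall that a pair $(S,J)$ is overdetermined if $|S|\ge\Gamma^2|J|+\delta N$. Set $\gamma=\sigma^2\delta/12$.

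**Lemma S2.** *With high probability, for every overdetermined pair the matrix $Q=\Gamma B_{SJ}$ satisfies*
$$\sigma^2\operatorname{tr}(QQ^\top+\gamma NI)^{-1}\ge1+\delta/4.\tag{S3}$$

*Proof.* Let $m=|S|$, $n=|J|$, $z=\gamma N$ and $f=E\operatorname{tr}(QQ^\top+zI)^{-1}$. Let $w$ be the first row of $Q$, and let $Q_-$ consist of the other rows. The Schur complement formula gives
$$\big[(QQ^\top+zI)^{-1}\big]_{11}=\frac1{z+z\,w^\top(Q_-^\top Q_-+zI)^{-1}w}.$$
We also have
$$z\operatorname{tr}(Q_-^\top Q_-+zI)^{-1}=n-m+1+z\operatorname{tr}(Q_-Q_-^\top+zI)^{-1}.$$
By interlacing, the last trace has mean at most $f$. Jensen's inequality and $\Gamma^2(n-m)\le\sigma^2m-\delta N$ now yield
$$m\le f\,\big[\sigma^2m-\delta N+1+z(1+f)\big].$$
If $\sigma^2f\le2$, then $1+z(1+f)\le\delta N/2$, and so $m\le\sigma^2fm(1-\delta/2)$. In either case $\sigma^2f\ge1+\delta/2$.

As a function of $Q$, the trace has gradient $-2(QQ^\top+zI)^{-2}Q$. Its Frobenius norm is at most $2\sqrt N z^{-3/2}=2\gamma^{-3/2}/N$. By (G1), (S3) fails with probability at most $e^{-\delta^2\gamma^3N^2/128}$. There are at most $4^N$ pairs. $\square$

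Consider a procedure that knows $B$ and makes adaptive queries $y\mapsto Ay$ in two stages, the first of which may be empty. Such a procedure can simulate any learning rule. For a fixed pair $(S,J)$, let $V_0\subseteq V\subseteq\mathbb R^J$ be the spans of the restrictions $y_J$ of the queries in the first stage and in both stages. Let $\mathcal F_0$ be generated by the seed, by $B$, by the entries of $A$ outside $S\times J$, and by the first-stage answers.

**Proposition S3.** *There are $c_0,\eta_0>0$, depending only on $\Gamma$ and $\delta$, with $c_0\le\delta/4$, such that the following holds. Let $(S,J)$ be overdetermined, let $B$ satisfy (S3), and suppose that there are at most $c_0N$ queries in total. Let $\mathcal E\subseteq\mathbb R^S$ be an $\mathcal F_0$-measurable subspace of dimension at most 2. For $0<\eta\le\eta_0$, with conditional probability at least $1-\eta^{c_0N}$ given $\mathcal F_0$,*
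$$\operatorname{dist}\big(A_{SJ}v,\ \mathcal E+A_{SJ}V_0\big)\ge\eta\sqrt N\operatorname{dist}(v,V_0)\quad\text{for all }v\in V.\tag{S4}$$

*Proof.* Put $\rho=(1+\delta/8)^{-1/2}$ and take $q,\kappa$ from Lemma S1. Set $c_0=\min(\kappa\gamma/2,\gamma\delta/16)$ and $\eta_0=\min(\gamma,q^4)$.

The space $\mathcal E'=\mathcal E+A_{SJ}V_0$ is $\mathcal F_0$-measurable and has dimension at most $\gamma\delta N/8$. Let $D_0=(QQ^\top+\gamma NI)^{-1/2}$, and let $\Pi$ be the orthogonal projection onto $(D_0\mathcal E')^\perp$. Then
$$s^2:=\sigma^2\|\Pi D_0\|_F^2\ge1+\frac\delta4-\frac{\dim\mathcal E'}{\gamma N}\ge\rho^{-2}.$$
Since $\|D_0Q\|\le1$, the matrices $D=\sigma\Pi D_0/s$ and $H=\Pi D_0Q/s$ satisfy the hypotheses of Lemma S1 with $p=\gamma N$. Because $\Pi D_0$ vanishes on $\mathcal E'$,
$$\|(H+DW_{SJ})v\|=\frac{\|\Pi D_0A_{SJ}v\|}s\le\frac{\operatorname{dist}(A_{SJ}v,\mathcal E')}{\sqrt{\gamma N}}.$$

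Given $\mathcal F_0$, the restriction of $W_{SJ}$ to $V_0^\perp$ is standard Gaussian, and each second-stage query is equivalent to one query to this restriction. Apply Lemma S1 on $V_0^\perp$ with accuracy $\sqrt\eta$. Except with probability $\eta^{\kappa\gamma N/2}$, every unit $v\in V\cap V_0^\perp$ has
$$\operatorname{dist}(A_{SJ}v,\mathcal E')\ge\sqrt{\gamma\eta N}\ge\eta\sqrt N .$$
Adding an element of $V_0$ to $v$ changes neither side of (S4). $\square$

*Proof of Theorem 4.* Take $c=c_0$, and assume (S3) and $\|A\|\le3\sqrt N$. Suppose that the inequality fails for $y=y_t$. The two sets being counted then form an overdetermined pair $(S,J)$, and $\|y_{J^c}\|\le\eta\|y\|$. For $\eta\le1/2$,
$$\operatorname{dist}(A_{SJ}y_J,\operatorname{span}\mathbf 1)\le4\eta\sqrt N\|y\|<9\eta\sqrt N\|y_J\|.$$
Apply Proposition S3 with an empty first stage and accuracy $9\eta$. The probability that this happens for some pair is at most $4^N(9\eta)^{c_0N}$, which tends to zero for small $\eta$. $\square$

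## S3. Equilibria of competitive games are spread

We prove Theorem 5. Against a concentrated strategy some moves do very well, so in a concentrated equilibrium both players must earn a lot. We show that this is incompatible with negative correlation. The main difficulty is that a strategy may have weights on many different scales.

### S3.1 Preliminary estimates

**Lemma S4.** *Let $(\alpha,\beta)$ range over a compact set on which $\|\alpha\|,\|\beta\|\le R$. Let $\psi$ be continuous, $s\ge0$, and $\varphi$ convex and increasing. With $g_0,h_0$ two further independent standard Gaussians,*
$$E\varphi\big(\sup[s\,\alpha^\top G\beta+\psi]\big)\le E\varphi\big(sR^2(|g_0|+|h_0|)+\sup[sR(g\cdot\alpha+h\cdot\beta)+\psi]\big).$$

*Proof.* Append one coordinate to each of $\alpha,\beta$ so that both norms equal $R$, and enlarge $G,g,h$ accordingly. Let $g'$ be another standard Gaussian. The processes $\alpha^\top G\beta+R^2g'$ and $R(g\cdot\alpha+h\cdot\beta)$ have equal variances. The first covariance minus the second is $(R^2-\alpha\cdot\alpha')(R^2-\beta\cdot\beta')\ge0$. Apply (G3). On the left, remove $g'$ and the added entries of $G$ by Jensen's inequality. On the right, bound the appended coordinates by $R$. $\square$

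Suppose that $\Phi_{a,b}(x,y)\le1$ and $\|a\|,\|b\|\le3$. Let $p=Ay+a$ and $u=x\cdot p$. Since $x\cdot(u\mathbf 1-p)_+=x\cdot(p-u\mathbf 1)_+$, we have
$$\|(Ay-u\mathbf 1)_+\|\le4,\qquad x\cdot(u\mathbf 1-Ay)_+\le4\|x\|.$$
**For the rest of Section S3 we rescale $x$ and $y$ to have Euclidean norm one.** There are then numbers $u,v$ with
$$\begin{aligned}\|(Ay-u\mathbf 1)_+\|&\le4\|y\|_1,& x\cdot(u\mathbf 1-Ay)_+&\le4\|y\|_1,\\ \|(B^\top x-v\mathbf 1)_+\|&\le4\|x\|_1,& y\cdot(v\mathbf 1-B^\top x)_+&\le4\|x\|_1.\end{aligned}\tag{S5}$$
We must show that $\|x\|_1$ and $\|y\|_1$ are at least a constant times $\sqrt N$.

Let $\theta_0$ be a large constant depending on $\Gamma$. Call a scale $\ell\in\{1,2,4,\dots\}$ *small* if $\ell^2\le Ne^{-\theta_0^2/2}$. For small $\ell$, define $\theta=\theta_\ell\ge\theta_0$ and the set $\mathcal K_\ell$ by
$$Ne^{-\theta^2/2}=\ell^2,\qquad\mathcal K_\ell=\{x\ge0:\ \|x\|\le1,\ \|x\|_1\le\ell\}.$$
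Each event below fails with probability $O(e^{-c\theta^2\ell^2})$ for some $c=c(\Gamma)>0$. There are $O(\log N)$ small scales, and $\theta^2\ell^2\ge2\log N$ at each of them. So with high probability all the events hold at all small scales, and also with the players exchanged.

The Gaussian width of $\mathcal K_\ell$ satisfies
$$E\sup_{x\in\mathcal K_\ell}g\cdot x\le\theta\ell+E\|(g-\theta\mathbf 1)_+\|\le(\theta+1)\ell .$$
Lemma S4 and (G1) give our first event:
$$x^\top Ay\le5\theta\ell\quad\text{and}\quad x^\top By\le5\theta\ell\qquad\text{for all }x,y\in\mathcal K_\ell.\tag{S6}$$

The second event is
$$\|(Ay-(\theta-1)\mathbf 1)_+\|\ge5\ell\qquad\text{for all unit }y\in\mathcal K_\ell.\tag{S7}$$
To obtain it, apply (G4) with $z$ ranging over nonnegative unit vectors and $\psi=-(\theta-1)z\cdot\mathbf 1$. By (G1), $\min_yh\cdot y\ge-3\theta\ell$ except with probability $e^{-\theta^2\ell^2/2}$. The number of $i$ with $g_i\ge\theta-\frac12$ is binomial, with mean at least $\ell^2e^{\theta/4}/11\ge200\theta^2\ell^2$. By the Chernoff bound it is at least $100\theta^2\ell^2$ except with probability $e^{-25\theta^2\ell^2}$, and then $\max_z[g\cdot z+\psi]\ge5\theta\ell$. The min-max on the right of (G4) is thus at least $2\theta\ell>5\ell$, as required.

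By (S5) and (S7), $y\in\mathcal K_\ell$ implies $u\ge\theta-1$. Likewise $x\in\mathcal K_\ell$ implies $v\ge\theta-1$.

### S3.2 The strategies cannot both be concentrated

Suppose that $x,y\in\mathcal K_\ell$ satisfy (S5), that $\ell$ is small, and that $\|y\|_1\ge\ell/2$. We derive a contradiction. Set
$$\varepsilon=\Gamma^2/60,\qquad k_0=\lceil8/\varepsilon\rceil,\qquad\eta=\varepsilon^22^{-k_0}/30,\qquad t=|\Gamma|\ell/2,$$
and require $\theta_0\ge1/\eta$.

*Separating large and small weights.* Consider the thresholds $d_k=\varepsilon2^{-k}/\ell$ for $1\le k\le k_0$. For every $z>0$ we have $\sum_k\min(z/d_k,d_k/z)\le4$. Hence one of these thresholds, $d$, satisfies
$$\sum z\min(z/d,d/z)\le\varepsilon\ell,$$
where the sum runs over the nonzero coordinates $z$ of $x$ and $y$. Let
$$S=\{i:x_i>d\},\quad J=\{j:y_j>d\},\quad\alpha=x_{S^c}/d,\quad\beta=y_{J^c}/d,\quad n=\ell/d .$$
Then $\alpha,\beta$ have entries in $[0,1]$ and $\ell^1$ norm at most $n$, and
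$$|S|+|J|+\|\alpha\|^2+\|\beta\|^2\le\varepsilon n.\tag{S8}$$
Put $\omega=\varepsilon d^2n$. We will use the relations
$$\omega\le\varepsilon,\qquad\omega n=\varepsilon\ell^2,\qquad2\ell^2\le\varepsilon n,\qquad30\eta n\le\varepsilon\ell^2 .$$

Round the coordinates of $x_S$ and $y_J$ down to multiples of $\eta d$. This gives vectors $\hat x,\hat y$ with supports $S,J$. The rounding errors lie coordinatewise between $0$ and $\eta x$, respectively $\eta y$. Also $\|\hat x\|^2\ge(1-\eta)^2(1-\omega)\ge1-2\varepsilon$.

We test the equilibrium conditions with
$$f=\mathbf 1_S+t\hat x,\qquad\lambda=f+\alpha,\qquad\mu=\mathbf 1_J+\beta,$$
$$Z=\lambda^\top A(\hat y+d\beta)+(\hat x+d\alpha)^\top B\mu .$$

*Lower bound.* We have $0\le\lambda\le2x/d$ and $0\le\mu\le y/d$. By (S5) and $u,v\ge\theta-1$,
$$\lambda^\top Ay+x^\top B\mu\ge\theta(\|\lambda\|_1+\|\mu\|_1)-15n .$$
By (S6), rounding lowers the left side by at most $15\eta\theta n$. Since $\eta\theta\ge1$,
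$$Z\ge\theta(\|\lambda\|_1+\|\mu\|_1)-\varepsilon\theta\ell^2.\tag{S9}$$

*Upper bound.* We now bound $Z$ uniformly over all the data that can arise. Fix a threshold $d$ and grid vectors $\hat x,\hat y\in\mathcal K_\ell$ with $\|\hat x\|^2\ge1-2\varepsilon$, whose supports satisfy $|S|+|J|\le\varepsilon n$. Let $\alpha\in[0,1]^{S^c}$ and $\beta\in[0,1]^{J^c}$ vary, with norms at most $R=\sqrt{\varepsilon n}$. Expand
$$Z=\big(f^\top A\hat y+\hat x^\top B\mathbf 1_J\big)+\alpha\cdot\big(A\hat y+dB\mathbf 1_J\big)+\beta\cdot\big(dA^\top f+B^\top\hat x\big)+d\,\alpha^\top(A+B)\beta .$$
The four terms use disjoint blocks of the game, so they are independent.

Let $t'=(1-2\varepsilon)t$. Then
$$f\cdot\hat x\ge t',\qquad\|f\|^2\le|S|+2t\|\hat x\|_1+t^2\le2\varepsilon n .$$
Because $\Gamma<0$, the first term of $Z$ has variance at most
$$s_0^2=|S|+|J|+2t\|\hat x\|_1+t^2+2\Gamma t'\|\hat y\|_1 .$$
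The coefficients of the $\alpha_i$ in the second term have variance at most $1+\omega$. Those of the $\beta_j$ in the third have variance at most $1+2\omega+2\Gamma dt'$. All these coefficients are independent.

Condition on the first three terms and apply Lemma S4 to the fourth, with $s^2=2(1+\Gamma)d^2$. This adds at most $s^2R^2\le2\omega$ to the variance of each coefficient. The new variances are at most
$$s_1^2=1+4\omega,\qquad s_2^2=1+4\omega+2\Gamma dt'.$$
Define
$$\Psi=\frac\theta2\Big[s_0^2+|S|+|J|+(1+s_1^2)\|\alpha\|_1+(1+s_2^2)\|\beta\|_1\Big].$$
After the comparison we drop the norm constraints, and the supremum of $Z-\Psi$ splits over coordinates. A centered Gaussian $\xi$ of variance at most $s_i^2$ satisfies
$$E\sup_{0\le z\le1}\exp\Big(\theta z\big[\xi-\tfrac\theta2(1+s_i^2)\big]\Big)\le1+e^{-\theta^2/2}.$$
Using $(1+e^{-\theta^2/2})^N\le e^{\ell^2}$ and $s^2R^4\le2\varepsilon^2\ell^2$, we obtain
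$$E\exp\Big(\theta\sup_{\alpha,\beta}(Z-\Psi)\Big)\le4\,e^{-\theta^2(|S|+|J|)/2}\,e^{2\ell^2+2\varepsilon^2\theta^2\ell^2}.$$

For a given support, $\hat x/(\eta d)$ is a list of positive integers with sum at most $n/\eta$, so there are at most $2^{n/\eta}$ choices. The same holds for $\hat y$. Moreover $\sum_Se^{-\theta^2|S|/2}\le e^{\ell^2}$. The sum of the last display over all $d,\hat x,\hat y$ is therefore at most $\exp(C\ell^2+2\varepsilon^2\theta^2\ell^2)$, where $C$ depends only on $\varepsilon$.

For large $\theta_0$, Markov's inequality gives our third event. Except with probability $e^{-\varepsilon\theta^2\ell^2/4}$,
$$Z\le\Psi+\varepsilon\theta\ell^2\qquad\text{for all such }d,\hat x,\hat y,\alpha,\beta.\tag{S10}$$

*Contradiction.* For the data obtained from $x,y$, we have $\|\hat y\|_1+d\|\beta\|_1\ge(1-\varepsilon)\ell/2$. Hence
$$\begin{aligned}\Psi/\theta-\|\lambda\|_1-\|\mu\|_1&=\tfrac12t^2+\Gamma t'\big(\|\hat y\|_1+d\|\beta\|_1\big)+2\omega\big(\|\alpha\|_1+\|\beta\|_1\big)\\&\le\big(\tfrac18\Gamma^2-\tfrac14(1-3\varepsilon)\Gamma^2+4\varepsilon\big)\ell^2\\&\le\big(5\varepsilon-\tfrac18\Gamma^2\big)\ell^2 .\end{aligned}$$
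With (S9) and (S10) this gives $\Gamma^2/8\le7\varepsilon$, contrary to the choice of $\varepsilon$.

### S3.3 Neither strategy is concentrated

By symmetry assume $\|y\|_1\ge\|x\|_1$. By Section S3.2, the least power of two that is at least $\|y\|_1$ is not small. Hence $\|y\|_1\ge\kappa\sqrt N$, where $\kappa=e^{-\theta_0^2/4}/2$.

Let $\ell$ be the least power of two that is at least $\|x\|_1$. If $\ell$ is not small, then $\|x\|_1\ge\kappa\sqrt N$ too. Otherwise $v\ge\theta_\ell-1$, and (S5) gives
$$3\sqrt N\ge x^\top By\ge v\|y\|_1-4\|x\|_1\ge(\theta_\ell-5)\|y\|_1 .$$
Thus $\theta_\ell\le5+3/\kappa$. So $\|x\|_1\ge\ell/2=\frac12\sqrt Ne^{-\theta_\ell^2/4}$ is again at least a constant times $\sqrt N$. This proves Theorem 5. $\square$

## S4. Proofs of the results on learning

### S4.1 From equilibrium to linear equations

Fix $-1<\Gamma<1$ and $K\ge1$. When $\Gamma<0$, take $K$ at least as large as in Theorem 5. Put $\delta=\sigma^2/(8K^2)$ and $C_1=2K/\delta+3$.

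Let $\mathcal G_N$ be the set of games for which $\|A\|,\|B\|\le3\sqrt N$, the conclusion of Lemma S2 holds for both $B$ and $A^\top$, and, if $\Gamma<0$, the conclusion of Theorem 5 holds. Then $P(\mathcal G_N)\to1$.

**Lemma S5.** *Let the game lie in $\mathcal G_N$, and let $(x,y)$ be $K$-spread with $\Phi_{a,b}(x,y)\le\zeta^2$, where $0<\zeta\le1/4$. Possibly after exchanging the players, there are an overdetermined pair $(S,J)$ and a number $u$ such that*
$$\|A_{SJ}y_J+a_S-u\mathbf 1\|\le C_1\zeta\qquad\text{and}\qquad\|y_J\|\ge\frac1{2\sqrt N}.\tag{S11}$$

*Proof.* Let $S_0=\{i:x_i>\zeta/N\}$ and $J=\{j:y_j>\zeta/N\}$. Exchange the players if necessary so that $|S_0|\ge|J|$. Each set carries probability at least $1/2$. By Cauchy–Schwarz, $|S_0|\ge N/(4K^2)$ and $\|y_J\|\ge1/(2\sqrt N)$.

Put $p=Ay+a$ and $u=x\cdot p$. Then
$$\sum_ix_i|p_i-u|=2x\cdot\operatorname{gain}(x,p)\le2K\zeta^2/\sqrt N,$$
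so $\sum_{i\in S_0}|p_i-u|\le2K\zeta\sqrt N$. All but $\delta N$ of the rows in $S_0$ therefore have $|p_i-u|\le2K\zeta/(\delta\sqrt N)$. Let $S$ consist of these rows. Then
$$|S|\ge\Gamma^2|J|+\sigma^2|S_0|-\delta N\ge\Gamma^2|J|+\delta N .$$
Finally, $\|p_S-u\mathbf 1\|\le2K\zeta/\delta$ and $\|Ay_{J^c}\|\le3\zeta$. $\square$

### S4.2 Proof of Theorem 1

Take $c=c_0/4$ and $\varepsilon_0\le c_0/4$ small. Let $\zeta=\sqrt\varepsilon$, and suppose that the event in the theorem occurs. By Theorem 5 the profile $(x,y)$ is $K$-spread. This is the only use of $\Gamma<0$, so the proof also gives the statement about $K$-spread profiles for all $-1<\Gamma<1$.

Apply Lemma S5 with $a=b=0$. Let $I$ contain the $\lceil\varepsilon N\rceil$ coordinates where $|y-y_t|$ is largest. Let $y'$ agree with $y$ on $I$ and with $y_t$ elsewhere. Outside $I$ the coordinates of $y-y_t$ are at most $1/N$ in size, so $\|y-y'\|\le\zeta/\sqrt N$. By (S11),
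$$\operatorname{dist}(A_{SJ}y'_J,\operatorname{span}\mathbf 1)\le(C_1+3)\zeta,\qquad\|y'_J\|\ge\frac1{4\sqrt N}.$$

For each fixed $I$, consider the procedure that simulates the rule for $\lfloor cN\rfloor$ rounds and then queries the columns in $I$. It makes at most $c_0N$ queries, and their span contains $y'$. The last display violates (S4), with an empty first stage, $\mathcal E=\operatorname{span}\mathbf 1$ and $\eta=5(C_1+3)\sqrt\varepsilon$.

A union bound over $S$, $J$, $I$ and the two players bounds the probability by $2\cdot8^N\eta^{c_0N}$. This is at most $\varepsilon^{cN}$ if $\varepsilon_0$ is small enough. $\square$

### S4.3 Proof of Theorem 2

We handle the memory by bounding the probability of solving many independent instances. This device is standard in lower bounds for algorithms with advice; see for example [27].

Choose $\eta\le\eta_0$ with $\eta^{c_0}\le e^{-6}$. Then choose $\varepsilon\le1/16$ so small that $\nu=4C_1\sqrt\varepsilon/\eta$ satisfies $e^{1/2}\nu^{\delta/2}\le e^{-6}$. Put
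$$\zeta=r\sqrt\varepsilon,\qquad c=c_0/3,\qquad L=\lceil2M/N\rceil,$$
so that $LT\le c_0N$.

Fix a memory state and an overdetermined pair $(S,J)$. Let $\pi$ be the probability, given the game, that (S11) holds for some $u$ and some $y=y_t$ in a period started from that state. Run $L$ copies of the period one after another on the same game, each from that state, with independent shocks and seeds. Given the game, all of them achieve (S11) with probability $\pi^L$.

Condition on a matrix $B$ satisfying (S3) and on the entries of $A$ outside $S\times J$. For a given copy, regard the earlier copies as the first stage, and take $\mathcal E=\operatorname{span}(\mathbf 1,a_S)$. Call the copy *lucky* if (S4) fails or if
$$\operatorname{dist}\big(a_S,\ \operatorname{span}\mathbf 1+A_{SJ}V_0\big)\le\nu r.\tag{S12}$$

Given the earlier copies, (S4) fails with probability at most $e^{-6N}$. The subspace in (S12) is independent of the new shock and has codimension at least $\delta N/2$. The Chernoff bound gives $P(\chi_k^2\le\nu^2N)\le e^{N/2}\nu^k$, so (S12) also has conditional probability at most $e^{-6N}$. Whether a copy is lucky is determined by its end. Hence all $L$ copies are lucky with probability at most $e^{-5NL}$.

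On $\mathcal G_N$, a copy that achieves (S11) is lucky. Indeed, if (S4) holds, then $\sqrt N\operatorname{dist}(y_J,V_0)\le C_1\zeta/\eta$. Replacing $y_J$ in (S11) by its projection onto $V_0$ bounds the distance in (S12) by $C_1\zeta(1+3/\eta)\le\nu r$. Consequently
$$E\big[\mathbf 1_{\mathcal G_N}\pi^L\big]\le e^{-5NL},\qquad P\big(\mathcal G_N,\ \pi>e^{-3N}\big)\le e^{-2NL}\le e^{-4M}.$$

There are at most $2\cdot4^N2^M\le2^{4M}$ choices of player, pair and state. So, outside a set of games of probability $P(\mathcal G_N^c)+e^{-N}$, the game lies in $\mathcal G_N$ and $\pi\le e^{-3N}$ for every choice.

Fix such a game and any state. By (G1), $\|a\|,\|b\|\le3$ except with probability $2e^{-2N}$. For such shocks, Theorem 5 and Lemma S5 show that $\Phi_{a,b}(x_t,y_t)\le\zeta^2=\varepsilon r^2$ implies (S11) for some pair and one of the players. The chance of success in a period is therefore at most
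$$2\cdot4^Ne^{-3N}+2e^{-2N}\le e^{-N}.$$
This bound holds conditionally on any past. The claim about frequencies follows from the strong law for bounded martingale differences. $\square$

### S4.4 Proof of Theorem 3

Assume $\|A\|\le3\sqrt N$ and the conclusion of Theorem 5 for $\Gamma=-1$. Let $z^*$ be a Nash equilibrium of the shocked game. Since $z_0$ is uniform,
$$\|z_0-z^*\|^2\le\|z^*\|^2\le2K^2/N .$$
As $B=-A$, the linear part of $F$ is antisymmetric, with norm at most $1/(2h)$. Korpelevich's inequality for monotone Lipschitz maps [20; 28, Lemma 12.1.10] then reads
$$\|z_{t+1}-z^*\|^2\le\|z_t-z^*\|^2-\tfrac34\|z_t-\bar z_t\|^2 .$$
It follows that $\sum_t\|z_t-\bar z_t\|^2\le3K^2/N$ and $\|\bar z_t\|\le5K/\sqrt N$.

By the definition of the projection, the two strategies in $\bar z_t$ are best replies to the payoff vectors $F(z_t)+(z_t-\bar z_t)/h$. These differ from $F(\bar z_t)$ by a vector $e_t$ with $\|e_t\|\le9\sqrt N\|z_t-\bar z_t\|$. Therefore
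$$\Phi_{a,b}(\bar z_t)\le\big(1+\sqrt N\|\bar z_t\|\big)\|e_t\|\le(1+5K)\|e_t\|,$$
and $\sum_t\Phi_{a,b}(\bar z_t)^2\le243K^2(1+5K)^2$. $\square$
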